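# Simplified verification of automatically computed Hessian spectral bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Schulze Darup and Mönnigmann that their sparse eigenvalue arithmetic encloses the spectra of the Hessian matrices $\nabla^2\varphi(x)$ on a hyperrectangle. The arithmetic consists of 44 rules, which were originally derived from the block structures of reduced Hessians, separately for sums, compositions, and products.

We show that 41 of the rules are instances of one formula, in which sparsity is handled by the fact that an interval contains all weighted means of its points. The other three rules follow from one $2\times2$ estimate. The same formula shows that the bounds are never worse than those of the non-sparse arithmetic.

## 1. Introduction

We present a simpler proof of the main result of Schulze Darup and Mönnigmann [10], which concerns the following task. Given a twice continuously differentiable function $\varphi$ on an open set $\mathcal U\subseteq\mathbb R^n$ and a compact hyperrectangle $\mathcal B\subset\mathcal U$, compute an interval $[\lambda_\varphi]$ with

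$$
[\lambda_{\min}(\nabla^2\varphi(x)),\,\lambda_{\max}(\nabla^2\varphi(x))]\subseteq[\lambda_\varphi]\qquad\text{for all }x\in\mathcal B. \tag{1.1}
$$

Such intervals serve as convexity certificates and supply the parameter of the $\alpha$BB underestimator in global optimization [1].

The classical route to (1.1) encloses the Hessian entrywise and then bounds the spectrum of the resulting interval matrix [1, 5, 9]. Mönnigmann [6] instead propagates one eigenvalue interval through the $N(\varphi)$ operations that evaluate $\varphi$, at a cost of $\mathcal O(n)\,N(\varphi)$. Schulze Darup and Mönnigmann refine this method by tracking the variables that enter each intermediate result nonlinearly. Their main theorem [10, Prop. 4.17] states that the refined algorithm solves (1.1). They also show that it is at least as accurate as that of [6] and has the same order of complexity [10, Props. 4.18 and 4.19]. All statement numbers and counts for [10] refer to its arXiv version of July 2015.

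The proof in [10], which is the only one we know of, works with reduced Hessians. These are principal submatrices whose index sets vary from one operation to the next, so each relative position of the index sets produces its own block structure. The proof uses eight lemmas and estimates imported from [6]. The lemmas for sums, compositions, and products distinguish 8, 3, and 17 cases, and one case of each is written out. The comparison with [6] takes three more lemmas.

Our aim is to prove all three results, for the unchanged algorithm, without this machinery. We test the Hessians of all intermediate results $y_k$ against one fixed vector $v$ and show by induction that

$$
v^T\nabla^2y_k(x)\,v\;\in\;\Big(\sum_{p\in\mathcal S_k}v_p^2\Big)\,[\lambda_k^\dagger].
$$

Here $\mathcal S_k$ is the set of variables recorded as nonlinear, and $[\lambda_k^\dagger]$ is the computed interval. Sparsity now enters only through a scalar weight, and one induction step covers sums, compositions, and products. Two short lemmas suffice, and no lemma of [6] or [10] is assumed.

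The algorithm and its interval operators are due to [6, 10], and our tools are classical. Propagating directional derivatives is standard in automatic differentiation [8]. Splitting a Rayleigh quotient into local contributions is the idea behind element-by-element eigenvalue bounds for finite element matrices [3, 11]. Lemma 4.1(ii) is an interval form of Richard's inequality (see [2]), and its proof is a known argument in the spirit of Fujii and Kubo [4]. Our contribution is the reduction of the rules of [10] to a single weighted mean.

Section 2 fixes notation, and Sect. 3 describes the algorithms of [6] and [10]. The proofs are given in Sect. 4 and are followed by conclusions in Sect. 5. The appendix matches our description with the 44 rules as printed in [10].

## 2. Notation and Preliminaries

Let $\mathcal N=\{1,\dots,n\}$. We write $[z]=[\underline z,\overline z]$ for a compact interval or a hyperrectangle. A subscript $\mathcal J\subseteq\mathcal N$ selects the components with indices in $\mathcal J$. The Euclidean norm is $\|\cdot\|$, and $\|[z]\|=\max_{z\in[z]}\|z\|$.

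An elementary operation on intervals returns the set of all its values on members of these intervals [7]. Thus an interval expression contains the corresponding real expression, and it can only grow when its arguments grow. We denote the convex hull by $\operatorname{hull}$ and put

$$
[z]_0=\operatorname{hull}([z]\cup\{0\})=[0,1]\,[z].
$$

The algorithms use three interval operators. For hyperrectangles $[g],[h]\subset\mathbb R^d$ with $d\ge2$, let

$$
\Lambda_s([g])=\big[0,\|[g]\|^2\big],\qquad
\Lambda_t([g],[h])=\sum_{p=1}^d[g_p][h_p]+\|[g]\|\,\|[h]\|\,[-1,1].
$$

For $d=1$, let $\Lambda_s([g])=[g]^2$ and $\Lambda_t([g],[h])=2[g][h]$. For intervals $[\alpha],[\beta],[\gamma]$ and $\rho=\|[\gamma]\|$, let

$$
\Lambda_\star([\alpha],[\beta],[\gamma])=\frac12\Big[\underline\alpha+\underline\beta-\sqrt{(\underline\alpha-\underline\beta)^2+4\rho^2},\ \ \overline\alpha+\overline\beta+\sqrt{(\overline\alpha-\overline\beta)^2+4\rho^2}\Big].
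$$

## 3. Computation of eigenvalue bounds with codelists

A *codelist* for $\varphi$ is a sequence $y_1,\dots,y_{n+t}$ with $y_k=x_k$ for $k\le n$ and $y_{n+t}=\varphi$. Each line $k>n$ applies an operation from Tab. 1 to earlier lines $i,j<k$. For unary operations we set $j=i$. The first three operations in the table are called *affine*, the others *nonlinear*.

By the chain and product rules, every line $k>n$ satisfies

$$
\nabla^2y_k=w\,\big(G+a\,\nabla^2y_i+b\,\nabla^2y_j\big) \tag{3.1}
$$

with the coefficients in Tab. 1.

**Table 1.** Operations and their derivatives. Here $c\in\mathbb R$, $m\ge2$ is an integer, $G_s=\nabla y_i\nabla y_i^T$, and $G_t=\nabla y_i\nabla y_j^T+\nabla y_j\nabla y_i^T$.

| operation | $y_k$ | $\nabla y_k$ | $w$ | $G$ | $a$ | $b$ |
|---|---|---|---|---|---|---|
| `add` | $y_i+y_j$ | $\nabla y_i+\nabla y_j$ | $1$ | $0$ | $1$ | $1$ |
| `addC` | $y_i+c$ | $\nabla y_i$ | $1$ | $0$ | $1$ | $0$ |
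| `mulByC` | $c\,y_i$ | $c\,\nabla y_i$ | $c$ | $0$ | $1$ | $0$ |
| `mul` | $y_iy_j$ | $y_j\nabla y_i+y_i\nabla y_j$ | $1$ | $G_t$ | $y_j$ | $y_i$ |
| `powNat` | $y_i^m$ | $m\,y_i^{m-1}\nabla y_i$ | $m\,y_i^{m-2}$ | $(m-1)G_s$ | $y_i$ | $0$ |
| `oneOver` | $1/y_i$ | $-y_k^2\,\nabla y_i$ | $y_k^2$ | $2y_kG_s$ | $-1$ | $0$ |
| `sqrt` | $\sqrt{y_i}$ | $\nabla y_i/(2y_k)$ | $1/(2y_k)$ | $-G_s/(2y_i)$ | $1$ | $0$ |
| `exp` | $\exp(y_i)$ | $y_k\nabla y_i$ | $y_k$ | $G_s$ | $1$ | $0$ |
| `ln` | $\ln(y_i)$ | $\nabla y_i/y_i$ | $1/y_i$ | $-G_s/y_i$ | $1$ | $0$ |

Let $\mathcal B=[x_1]\times\dots\times[x_n]$. Both algorithms start from $[y_k]=[x_k]$ and $[\nabla y_k]=[e_k,e_k]$ for $k\le n$, where $e_k$ is the $k$-th unit vector. For $k>n$, they obtain $[y_k]$, $[\nabla y_k]$, $[w]$, $[a]$, and $[b]$ by evaluating Tab. 1 in interval arithmetic. These interval operations are understood to be defined, since there is no output otherwise. In particular, no denominator contains $0$, and all $y_k$ are smooth near $\mathcal B$.

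For an index set $\mathcal J$, let $[\Gamma_{\mathcal J}]$ be the interval obtained by evaluating the entry $G$ in the same way, with

$$
G_s\ \text{replaced by}\ \Lambda_s([\nabla y_i]_{\mathcal J}),\qquad G_t\ \text{replaced by}\ \Lambda_t([\nabla y_i]_{\mathcal J},[\nabla y_j]_{\mathcal J}).
$$

For affine operations, $[\Gamma_{\mathcal J}]=[0,0]$. The non-sparse algorithm of [6] sets $[\lambda_k]=[0,0]$ for $k\le n$, computes

$$
[\lambda_k]=[w]\,\big([\Gamma_{\mathcal N}]+[a][\lambda_i]+[b][\lambda_j]\big) \tag{3.2}
$$

for $k>n$, and returns $[\lambda_{n+t}]$.

The sparse algorithm of [10] also records a set $\mathcal D_k$ of variables on which $y_k$ may depend and a set $\mathcal S_k$ of variables on which it may depend nonlinearly. It starts from $\mathcal D_k=\{k\}$, $\mathcal S_k=\emptyset$, and $[\lambda_k^\dagger]=[0,0]$ for $k\le n$. For $k>n$,

$$
\mathcal D_k=\mathcal D_i\cup\mathcal D_j,\qquad
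\mathcal S_k=\begin{cases}\mathcal S_i\cup\mathcal S_j&\text{for affine operations,}\\ \mathcal D_k&\text{for nonlinear operations.}\end{cases} \tag{3.3}
$$

It follows by induction that $\mathcal D_k\neq\emptyset$ and

$$
\mathcal S_i\cup\mathcal S_j\subseteq\mathcal S_k\subseteq\mathcal D_k,\qquad [\nabla y_k]_p=[0,0]\ \text{ for }p\notin\mathcal D_k. \tag{3.4}
$$

Put $[\alpha]=[a][\lambda_i^\dagger]$ and $[\beta]=[b][\lambda_j^\dagger]$, and read $[\mu]$ from Tab. 2. The sparse rule is

$$
[\lambda_k^\dagger]=[w]\,\big([\Gamma_{\mathcal S_k}]+[\mu]\big), \tag{3.5}
$$

with one exception. Call a `mul` line a *special product* if $\mathcal D_i=\{p\}$ and $\mathcal D_j=\{r\}$ with $p\ne r$, and $\mathcal S_i\cup\mathcal S_j\ne\emptyset$. For such a line,

$$
[\lambda_k^\dagger]=\Lambda_\star([\alpha],[\beta],[\gamma]),\qquad[\gamma]=[\nabla y_i]_p\,[\nabla y_j]_r. \tag{3.6}
$$

**Table 2.** The case distinctions of [10]. Rows 2 and 5 also apply with $(i,\alpha)$ and $(j,\beta)$ interchanged.

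| row | condition | $[\mu]$ if $\mathcal S_k=\mathcal S_i\cup\mathcal S_j$ | $[\mu]$ otherwise |
|---|---|---|---|
| 1 | $\mathcal S_i=\mathcal S_j=\emptyset$ | $[0,0]$ | $[0,0]$ |
| 2 | $\mathcal S_i\ne\emptyset=\mathcal S_j$ | $[\alpha]$ | $[\alpha]_0$ |
| 3 | $\mathcal S_i,\mathcal S_j$ nonempty and disjoint | $\operatorname{hull}([\alpha]\cup[\beta])$ | $(\operatorname{hull}([\alpha]\cup[\beta]))_0$ |
| 4 | $\mathcal S_i=\mathcal S_j\ne\emptyset$ | $[\alpha]+[\beta]$ | $([\alpha]+[\beta])_0$ |
| 5 | $\emptyset\ne\mathcal S_j\subsetneq\mathcal S_i$ | $[\alpha]+[\beta]_0$ | $([\alpha]+[\beta]_0)_0$ |
| 6 | $\mathcal S_i,\mathcal S_j$ meet, neither contains the other | $[\alpha]_0+[\beta]_0$ | $[\alpha]_0+[\beta]_0$ |

A line with $\mathcal S_k=\emptyset$ is either a variable or an affine operation in row 1. Hence

$$
\mathcal S_k=\emptyset\quad\Longrightarrow\quad[\lambda_k^\dagger]=[0,0]. \tag{3.7}
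$$

## 4. Verification of the eigenvalue bounds using weighted means

The idea of the proof can be seen in a small example.

**Example 1** (two overlapping summands). Let $\varphi(x)=(x_1^2+x_2^2)+(x_2^2+x_3^2)$. For a unit vector $v$,

$$
v^T\nabla^2\varphi(x)\,v=2(v_1^2+v_2^2)+2(v_2^2+v_3^2)=2v_1^2+4v_2^2+2v_3^2 .
$$

After collecting terms by variable, we have a mean of the numbers $2,4,2$ with weights $v_p^2$. All eigenvalues therefore lie in $[2,4]$. This regrouping works however the index sets of the summands overlap.

We treat the interval operators in Sect. 4.1 and Tab. 2 in Sect. 4.2. The main result follows in Sect. 4.3.

### 4.1. Bounds for three quadratic forms

**Lemma 4.1** (interval operators). *Let $v\in\mathbb R^d$, $g\in[g]\subset\mathbb R^d$, and $h\in[h]\subset\mathbb R^d$. Then*

*(i) $(g^Tv)^2\in\|v\|^2\,\Lambda_s([g])$;*

*(ii) $2(g^Tv)(h^Tv)\in\|v\|^2\,\Lambda_t([g],[h])$;*

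*(iii) if $d=2$, $\alpha\in[\alpha]$, $\beta\in[\beta]$, and $\gamma\in[\gamma]$, then*

$$
\alpha v_1^2+\beta v_2^2+2\gamma v_1v_2\in\|v\|^2\,\Lambda_\star([\alpha],[\beta],[\gamma]).
$$

*Proof.* By homogeneity we may assume $\|v\|=1$. For $d=1$, (i) and (ii) are immediate. For $d\ge2$, (i) is the Cauchy–Schwarz inequality. For (ii), write

$$
2(g^Tv)(h^Tv)=g^Th+g^T(2vv^T-I)h .
$$

The matrix $2vv^T-I$ is orthogonal, so the last term has modulus at most $\|g\|\,\|h\|$.

With $\rho=\|[\gamma]\|$, the form in (iii) is at most $\overline\alpha v_1^2+\overline\beta v_2^2+2\rho|v_1||v_2|$. This is a Rayleigh quotient of $\left(\begin{smallmatrix}\overline\alpha&\rho\\ \rho&\overline\beta\end{smallmatrix}\right)$, whose larger eigenvalue is the upper endpoint of $\Lambda_\star$. Changing the signs of $\alpha,\beta,\gamma$ gives the lower endpoint. ∎

### 4.2. A common formula for sums, compositions, and products

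Let $\chi_i$ be the indicator function of $\mathcal S_i$. For a line $k>n$, let $\mathcal P\subseteq\{0,1\}^2$ consist of the pairs $(\chi_i(p),\chi_j(p))$ with $p\in\mathcal S_k$, together with $(0,0)$ in rows 1 and 6 of Tab. 2.

**Lemma 4.2** (closed form of Tab. 2). *In every line $k>n$,*

$$
[\mu]=\operatorname{hull}\bigcup_{(\sigma,\tau)\in\mathcal P}\big(\sigma[\alpha]+\tau[\beta]\big). \tag{4.1}
$$

*Proof.* In rows 2, 3, 4, and 5, the indices in $\mathcal S_i\cup\mathcal S_j$ contribute, respectively,

$$
[\alpha],\qquad[\alpha]\cup[\beta],\qquad[\alpha]+[\beta],\qquad[\alpha]+([\beta]\cup\{0\})
$$

to the union. Any further index in $\mathcal S_k$ contributes $\{0\}$. In row 1 the union is $\{0\}$. In row 6 all four pairs are present, and the union is $([\alpha]\cup\{0\})+([\beta]\cup\{0\})$. Taking convex hulls, which commutes with sums of sets, gives the entries of the table. ∎

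### 4.3. Validity, accuracy, and complexity of the sparse algorithm

We can now prove the main theorem of [10].

**Proposition 4.3** (validity of the sparse algorithm [10, Prop. 4.17]). *Let $\varphi\in C^2(\mathcal U)$ be given by a codelist, and let $\mathcal B\subset\mathcal U$ be a hyperrectangle. Carry out the following steps.*

1. *Initialize lines $1,\dots,n$ as in Sect. 3.*
2. *For $k=n+1,\dots,n+t$, compute $[y_k]$ and $[\nabla y_k]$ from Tab. 1 and the index sets from (3.3). Compute $[\lambda_k^\dagger]$ from (3.6) for special products and from (3.5) otherwise.*
3. *Return $[\varphi]=[y_{n+t}]$, $[\nabla\varphi]=[\nabla y_{n+t}]$, and*

$$
[\lambda_\varphi]=\begin{cases}[\lambda_{n+t}^\dagger]&\text{if }\mathcal S_{n+t}=\mathcal N,\\ [0,0]&\text{if }\mathcal S_{n+t}=\emptyset,\\ [\lambda_{n+t}^\dagger]_0&\text{otherwise.}\end{cases} \tag{4.2}
$$

*Then $\varphi(x)\in[\varphi]$ and $\nabla\varphi(x)\in[\nabla\varphi]$ for every $x\in\mathcal B$, and (1.1) holds.*

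*Proof.* Fix $x\in\mathcal B$ and evaluate all functions at $x$. Interval expressions contain their real counterparts, so induction gives $y_k\in[y_k]$ and $\nabla y_k\in[\nabla y_k]$. This proves the first two claims. It also gives $w\in[w]$, $a\in[a]$, and $b\in[b]$ in every line.

Fix a unit vector $v\in\mathbb R^n$, and put $q_k=v^T\nabla^2y_k\,v$ and $s_k=\sum_{p\in\mathcal S_k}v_p^2$. We show by induction that

$$
q_k\in s_k\,[\lambda_k^\dagger]. \tag{4.3}
$$

Both sides vanish for $k\le n$. For $k>n$, the induction hypothesis provides $\alpha\in[\alpha]$ and $\beta\in[\beta]$ with $aq_i=s_i\alpha$ and $bq_j=s_j\beta$. By (3.1),

$$
q_k=w\,\big(v^TGv+s_i\alpha+s_j\beta\big). \tag{4.4}
$$

We have $v^TGv\in s_k[\Gamma_{\mathcal S_k}]$. Indeed, $G=0$ for an affine operation. For a nonlinear one, $\nabla y_i$ and $\nabla y_j$ vanish outside $\mathcal S_k=\mathcal D_i\cup\mathcal D_j$, and Lem. 4.1(i) or (ii) applies to $v_{\mathcal S_k}$. Since $\mathcal S_i\cup\mathcal S_j\subseteq\mathcal S_k$, we also have

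$$
s_i\alpha+s_j\beta=\sum_{p\in\mathcal S_k}v_p^2\,\big(\chi_i(p)\alpha+\chi_j(p)\beta\big)\in s_k\,[\mu], \tag{4.5}
$$

because each term in parentheses lies in the interval $[\mu]$ by Lem. 4.2. Hence $q_k\in s_k[w]([\Gamma_{\mathcal S_k}]+[\mu])$, which is (4.3) for rule (3.5).

For a special product, either $\mathcal S_i=\{p\}$, or $\mathcal S_i=\emptyset$ and then $\alpha=0$ by (3.7). Thus $s_i\alpha=v_p^2\alpha$, and likewise $s_j\beta=v_r^2\beta$. Equation (4.4) becomes

$$
q_k=\alpha v_p^2+\beta v_r^2+2\gamma v_pv_r,\qquad\gamma=(\nabla y_i)_p(\nabla y_j)_r\in[\gamma].
$$

As $s_k=v_p^2+v_r^2$, Lem. 4.1(iii) gives (4.3) for rule (3.6).

Finally, let $v$ be a unit eigenvector of $\nabla^2\varphi(x)$. Its eigenvalue is $q_{n+t}\in s_{n+t}[\lambda^\dagger_{n+t}]$. In the three cases of (4.2), the weight $s_{n+t}$ equals $1$, equals $0$, or lies in $[0,1]$, respectively. The eigenvalue therefore belongs to $[\lambda_\varphi]$. ∎

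Step (4.5) uses only the pairs that come from an index $p\in\mathcal S_k$. The algorithm thus remains valid if $[\mu]$ is computed from (4.1) without adjoining $(0,0)$ in row 6. This can improve the result.

**Example 2** (Exmp. 1 revisited). The two summands in Exmp. 1 have the index sets $\{1,2\}$ and $\{2,3\}$, and both receive the interval $[2,2]$. Row 6 returns $[0,4]$ for their sum. Without the adjoined pair, (4.1) returns the tight interval $[2,4]$.

Formula (4.1) also yields the comparison with the non-sparse algorithm.

**Proposition 4.4** (accuracy of the sparse algorithm [10, Prop. 4.18]). *In the setting of Prop. 4.3, the interval $[\lambda_\varphi]$ is contained in the interval $[\lambda_{n+t}]$ computed from (3.2).*

*Proof.* By (4.2), it suffices to show for all $k$ that

$$
[\lambda_k^\dagger]\subseteq[\lambda_k],\qquad\text{and}\qquad 0\in[\lambda_k]\ \text{ if }\mathcal S_k\ne\mathcal N. \tag{4.6}
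$$

This is clear for $k\le n$. Let $k>n$, assume (4.6) for the earlier lines, and put $[\nu]=[a][\lambda_i]+[b][\lambda_j]$.

A pair $(\sigma,\tau)\in\mathcal P$ can have $\sigma=0$ only if $\mathcal S_i\ne\mathcal N$. Hence $\sigma[\alpha]\subseteq[a][\lambda_i]$ for every such pair, and likewise $\tau[\beta]\subseteq[b][\lambda_j]$. By (4.1), $[\mu]\subseteq[\nu]$.

Appending zero components to the arguments of $\Lambda_s$ and $\Lambda_t$ leaves their values unchanged if $d\ge2$. If $d=1$, it can only enlarge them, because $[g]^2\subseteq[0,\|[g]\|^2]$ and $[g][h]\subseteq\|[g]\|\,\|[h]\|\,[-1,1]$. So (3.4) gives $[\Gamma_{\mathcal S_k}]\subseteq[\Gamma_{\mathcal N}]$, and the right-hand side of (3.5) lies in $[\lambda_k]$.

For a special product, that right-hand side equals $\operatorname{hull}([\alpha]\cup[\beta])+[-\rho,\rho]$ with $\rho=\|[\gamma]\|$, by (3.4), (3.7), and (4.1). It contains the interval (3.6), since $\sqrt{\delta^2+4\rho^2}\le|\delta|+2\rho$ for real $\delta$. This proves the first part of (4.6).

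For the second part, let $p\in\mathcal N\setminus\mathcal S_k$. Then $\mathcal S_i,\mathcal S_j\ne\mathcal N$, so $0\in[\nu]$. Lemma 4.1 with $v=e_p$ gives $0=e_p^TGe_p\in[\Gamma_{\mathcal N}]$ at any point of $\mathcal B$. Hence $0\in[\lambda_k]$. ∎

**Proposition 4.5** (complexity of the sparse algorithm [10, Prop. 4.19]). *For a codelist with $t=N(\varphi)\ge1$ operations, the algorithm in Prop. 4.3 takes $\mathcal O(n)\,N(\varphi)$ elementary operations.*

*Proof.* Each of the $t$ lines requires a bounded number of scalar interval operations, of operations on interval vectors of length at most $n$, and of unions and comparisons of subsets of $\mathcal N$. Each of these costs $\mathcal O(n)$. The data of a line $k\le n$ can be generated at the same cost whenever it is used. ∎

## 5. Conclusion

We proved the validity, accuracy, and complexity statements of [10] for all rules of the sparse eigenvalue arithmetic. The scalar invariant (4.3) takes the place of reduced Hessians, and the weighted mean (4.5) takes the place of the separate block-matrix arguments for sums, compositions, and products. The proof also shows that the rules for partially overlapping index sets can be sharpened within the same order of complexity.

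## References

[1] C. S. Adjiman, S. Dallwig, C. A. Floudas, and A. Neumaier. A global optimization method, αBB, for general twice-differentiable constrained NLPs. I. Theoretical advances. *Comput. Chem. Eng.*, 22:1137–1158, 1998.

[2] S. S. Dragomir. Advances on inequalities of the Schwarz, triangle and Heisenberg type in inner product spaces. arXiv:math/0503059, 2005.

[3] I. Fried. Bounds on the extremal eigenvalues of the finite element stiffness and mass matrices and their spectral condition number. *J. Sound Vib.*, 22:407–418, 1972.

[4] M. Fujii and F. Kubo. Buzano's inequality and bounds for roots of algebraic equations. *Proc. Amer. Math. Soc.*, 117:359–361, 1993.

[5] D. Hertz. The extreme eigenvalues and stability of real symmetric interval matrices. *IEEE Trans. Automat. Control*, 37:532–535, 1992.

[6] M. Mönnigmann. Fast calculation of spectral bounds for Hessian matrices on hyperrectangles. *SIAM J. Matrix Anal. Appl.*, 32:1351–1366, 2011.

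[7] A. Neumaier. *Interval Methods for Systems of Equations*. Cambridge University Press, 1990.

[8] L. B. Rall. *Automatic Differentiation: Techniques and Applications*. Lecture Notes in Computer Science 120, Springer, 1981.

[9] J. Rohn. Positive definiteness and stability of interval matrices. *SIAM J. Matrix Anal. Appl.*, 15:175–184, 1994.

[10] M. Schulze Darup and M. Mönnigmann. Improved automatic computation of Hessian matrix spectral bounds. *SIAM J. Sci. Comput.*, 38(4):A2068–A2090, 2016. arXiv:1507.06161.

[11] A. J. Wathen. Realistic eigenvalue bounds for the Galerkin mass matrix. *IMA J. Numer. Anal.*, 7:449–457, 1987.

## Appendix A. Correspondence with the original rules

This appendix records why Sect. 3 describes the same algorithm as [10, Tab. A.1]. The index sets used there are $\mathcal I_k=\mathcal N\setminus\mathcal D_k$ and $\mathcal L_k=\mathcal N\setminus\mathcal S_k$. The condition called $C_\star$ there says that $\mathcal D_i$ and $\mathcal D_j$ are distinct singletons.

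Number the rules of each operation in their printed order. The `mul` rules 4, 7, and 10 are (3.6), where $[\beta]=[0,0]$ in rule 4 and $[\alpha]=[0,0]$ in rule 7 by (3.7). The other 41 rules are (3.5), as listed in Tab. 3.

**Table 3.** Rules of [10, Tab. A.1] that belong to each row of Tab. 2.

| row | `add` | `mul`, $\mathcal S_k=\mathcal S_i\cup\mathcal S_j$ | `mul`, otherwise | nonlinear unary | `addC`, `mulByC` |
|---|---|---|---|---|---|
| 1 | 1 | – | 1 | 1 | 1 |
| 2 | 2, 3 | 2, 5 | 3, 6 | – | – |
| 3 | 4 | 9 | 8 | – | – |
| 4 | 5 | 11 | 14 | 2, 3 | 2 |
| 5 | 6, 7 | 12, 13 | 15, 16 | – | – |
| 6 | 8 | 17 | 17 | – | – |

The printed formulas differ from ours in two ways, and neither changes a value.

First, [10] writes $[a]\,[\lambda_i^\dagger]_0$ where we write $[\alpha]_0$, and similarly for $[\beta]_0$. Both expressions equal $[0,1]\,[a]\,[\lambda_i^\dagger]$, since interval multiplication is associative and commutative.

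Second, the product $[w][\Gamma_{\mathcal S_k}]$ is multiplied out in the first rule of each nonlinear unary operation. For `oneOver`, `sqrt`, and `ln`, this uses, respectively,

$$
[y_k]^2[y_k]=[y_k]^3,\qquad[y_k][y_i]=[y_k]^3,\qquad(1/[y_i])(1/[y_i])=1/[y_i]^2 .
$$

These identities hold because the intervals involved do not contain $0$, and because $[y_i]=[y_k]^2$ for `sqrt`.
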